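\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\mel}{\mathsf m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pl}{Pl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\re}{Re}

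\title{Matrix models in the kernel of melonic universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At leading order in $N$, a melonic tensor model of rank $D\geq3$ depends on its couplings only through the sums $t_p$ of the couplings of all melons with $2p$ vertices. We ask what the kernel of this reduction contains, and call an interaction \emph{null} if all its $t_p$ vanish. A nonzero null interaction has an order $r\geq2$. With the prefactor $N^{1+r(D-2)/2}$ in place of $N^{D-1}$, it has a large-$N$ limit, order by order in the coupling, which is a sum over trees of planar maps and does not depend on $D$. All Hermitian multi-matrix models arise from sums of such interactions. For each word in $k$ letters we construct a null combination of connected melons, with coefficients polynomial in $N^{(D-2)/2}$, so that the joint cumulants of these combinations have the same planar limit as those of the traces of the words in independent GUE matrices. We also prove a statement about convergent integrals, with couplings that are polynomial in $N$ but are not required to be null. For every multi-matrix potential with a quadratic lower bound, a stable melonic model reproduces the random matrices themselves, to any prescribed inverse power of $N$ and with probability tending to one.
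\end{abstract}

\maketitle

\section{Introduction}

The question studied in this article is already visible in the simplest melons.

\begin{example}\label{ex:intro}
Let $T$ be a complex Gaussian tensor with $D\geq 3$ indices of range $N$, entries of variance $N^{1-D}$ and law $\mu_0$. Let $\rho_c$ be the $N\times N$ matrix obtained by contracting $T$ with $\overline T$ in all indices but the $c$-th. Each $\Tr\rho_c^p$ is a connected melonic invariant, so
\[
R(T)=\Tr(\rho_1-1)^4-\Tr(\rho_2-1)^4
\]
is a combination of six melons, whose coefficients cancel in pairs of equal degree. With the customary weight $\exp(-gN^{D-1}R)$, this interaction has no effect at leading order. With a larger power of $N$ it does. We shall see that, order by order in $g$,
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\frac1{N^2}\log\int \ee^{-gN^{2D-3}R(T)}\,\dif\mu_0(T)=F(g)+F(-g),
\end{equation}
where $F$ is the planar free energy of the quartic one-matrix model \cite{BIPZ}. This is plausible because $N^{(D-2)/2}(\rho_c-1)$ obeys the semicircle law \cite{BY}. \hfill$\diamond$
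\end{example}

P\'erez S\'anchez \cite{PS} proved that the leading order of a joint cumulant of connected melons depends neither on $D$ nor on the melons, except through their numbers of vertices. Smith \cite{Smith} then proved that its value is the melonic polynomial conjectured in \cite{PS}. As a consequence, an interaction $\sum_i g_iB_i$ in which $B_i$ has $2p_i$ vertices acts at large $N$ only through the numbers $t_p=\sum_{i:\,p_i=p}g_i$, which define the universal melonic measure of \cite{PS}; see also \cite{BGR,Gurau}. There are exponentially many melons of each size, so the map $(g_i)\mapsto(t_p)$ has a very large kernel. At which scale does this kernel become visible, and which models does it contain?

We attach to each element of the kernel an order and a symbol, and compute its rescaled cumulants from them (Thm.~\ref{thm:null}). We determine which symbols occur (Thm.~\ref{thm:symbols}). Our main result, Theorem~\ref{thm:main}, is that the kernel contains the planar limit of \emph{every} Hermitian multi-matrix model, once couplings may grow as powers of $N$. The number of matrices is arbitrary, also for $D=3$. These results concern cumulants, hence formal series in the couplings. Theorem~\ref{thm:convergent} realises confining matrix models inside convergent melonic integrals, by a different construction that is not restricted to the kernel.

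Melonic models are usually associated with branched polymers \cite{GR}. Planar behaviour has been obtained by enhancing non-melonic interactions \cite{BDR}, and in a double scaling limit at the critical point of the quartic model \cite{BG}. The work closest to ours is that of Nguyen, Dartois and Eynard \cite{NDE}, Bonzom and Dartois \cite{BDa}, and Bonzom and Dub \cite{BDu}. There, the fluctuations of a tensor model are described by one Hermitian matrix per colour, with a Gaussian spectral curve. Example~\ref{ex:intro} stays within that set of matrices. Since they transform under different unitary groups, no invariant word such as $\Tr ABAB$ can be formed from them. Here we use melons of arbitrary shape to obtain any number of independent matrices of the \emph{same} colour.

\subsection{The integrand}
Throughout, $D\geq3$ is fixed and $\mu_0$ is the centred complex Gaussian measure on $(\C^N)^{\otimes D}$ with $\E[T_i\overline T_j]=N^{1-D}\delta_{ij}$, where $i,j\in\{1,\dots,N\}^D$. We write $M_N$ for the complex $N\times N$ matrices, $\tr$ for the normalised trace, and $\tr_{\hat c}:M_N^{\otimes D}\to M_N$ for the normalised partial trace over all factors but the $c$-th. Our integrands are functions of the following elements of $M_N^{\otimes D}$:
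\begin{equation}\label{eq:Xi}
\Sigma_{ij}=N^{D-1}T_i\overline T_j,\qquad \Xi=\frac{\Sigma-1}{\eps},\qquad\text{where }\eps=N^{-(D-2)/2}.
\end{equation}
We compare $\Xi$ with the centred Hermitian Gaussian element $G\in M_N^{\otimes D}$ that has the same covariance, $\E[G_{ij}G_{kl}]=\eps^{-2}\delta_{jk}\delta_{li}$. Equivalently,
\begin{equation}\label{eq:covG}
\E[\tr(Ga)\tr(Ga')]=N^{-2}\tr(aa')\qquad(a,a'\in M_N^{\otimes D}).
\end{equation}
A \emph{GUE matrix} is a centred Hermitian Gaussian element of $M_N$ that satisfies \eqref{eq:covG} for $a,a'\in M_N$.

\subsection{Tensor integrals}
The connected integral of $n$ invariants is their joint cumulant $\kappa_n$. We shall use the formula of Leonov and Shiryaev \cite{LS}. Split random variables $x_1,\dots,x_m$ into $n$ groups, with products $X_1,\dots,X_n$. A partition $\mathcal Q$ of $\{1,\dots,m\}$ defines a bipartite graph, in which each $i$ is an edge from its group to its block. Then
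\begin{equation}\label{eq:LS}
\kappa_n(X_1,\dots,X_n)=\sum_{\mathcal Q\text{ with connected graph}}\ \prod_{Q\in\mathcal Q}\kappa_{|Q|}(x_i:i\in Q).
\end{equation}
If each cumulant of order $j$ on the right carries a factor $N^{2-2j}$, then the term of $\mathcal Q$ carries the factor
\begin{equation}\label{eq:LSpower}
N^{2|\mathcal Q|-2m}=N^{2-2n-2\ell},
\end{equation}
where $\ell=m-|\mathcal Q|-n+1\geq0$ is the number of independent cycles of its graph.

\section{Melonic graphs and null interactions}

Group the $2p$ vertices of a $D$-coloured graph into $p$ \emph{pairs}, each with one black and one white vertex. The edges are then described by permutations $\sigma=(\sigma_1,\dots,\sigma_D)$ of the pairs. Two such tuples are isomorphic if they are simultaneously conjugate. The cycles of $\sigma_c$ are the \emph{faces} of colour $c$, and $\#\sigma_c$ is their number. For $A\in M_N^{\otimes D}$ put
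\[
b_\sigma(A)=N^{-\sum_c\#\sigma_c}\sum_{i(1),\dots,i(p)}\ \prod_{v=1}^pA_{i(v),j(v)},\qquad j_c(v):=i_c(\sigma_c(v)).
\]
There is one normalised trace for each face, so $b_\sigma(x1)=x^p$.

Join each pair to the $D$ faces that contain it. We call $\sigma$ a \emph{tree} or a \emph{forest} if this incidence graph is one. Trees are exactly the connected melons, paired as in the dipole insertions that build them; this is the unique maximal Wick pairing of \cite[Sec.~3.1]{PS}. Indeed, inserting a dipole of colour $c$ adds to a cycle of $\sigma_c$ a new element that all other permutations fix, and this preserves the tree property. Conversely, in a tree with $p\geq2$, delete the faces of length one. A leaf of what remains is a dipole, and it can be removed.

A forest with $p$ pairs and $n$ components has $(D-1)p+n$ faces. In particular, the invariant of a connected melon $B$ with tree $\sigma$ is
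\begin{equation}\label{eq:Bb}
B(T)=N\,b_\sigma(\Sigma).
\end{equation}
A colour is \emph{idle} if $\sigma_c$ is the identity. By adding idle colours, we regard a melon of rank $D$ also as a melon of every higher rank. Statements of independence of $D$ refer to this identification.

Let $\cP$ be the complex span of the functions $b_\sigma$ of all forests. The coefficients do not depend on $N$, and the functions are considered for all $N$ at once. Then $\cP=\bigoplus_r\cP_r$ is an algebra, graded by the number of pairs. Let $\cM\subset\cP$ be the span of $1$ and the trees. By \eqref{eq:Bb}, the melonic interactions are, up to an additive constant, the functions $Ns(\Sigma)$ with $s\in\cM$.

For a set $I$ of pairs, let $\sigma|I$ be obtained by erasing the other pairs from all cycles. If $\sigma$ is a forest, so is $\sigma|I$. Placing the identity matrix at a pair erases that pair, and therefore
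\begin{equation}\label{eq:shift}
b_\sigma(x1+A)=\sum_{I\subset\{1,\dots,p\}}x^{p-|I|}\,b_{\sigma|I}(A).
\end{equation}
So every $s\in\cP$ has a finite expansion $s(1+A)=\sum_rs^{[r]}(A)$ with $s^{[r]}\in\cP_r$.

\begin{definition}
The \emph{order} of $s\neq0$ is the least $r$ with $s^{[r]}\neq0$, and this $s^{[r]}$ is the \emph{symbol} of $s$. An element $s\in\cM$, or the interaction $Ns(\Sigma)$, is \emph{null} if $s(x1)=0$ for all $x\in\C$.
\end{definition}

Since $s(x1)=\sum_pt_px^p$, the null interactions form the kernel described in the introduction. They have order at least two, because $\cP_0$ and $\cP_1$ are spanned by $1$ and $\tr A$.

\begin{example}\label{ex:disconnected}
Write $\rho_c(A)=\tr_{\hat c}A$; at $A=\Sigma$ this is the matrix of Example~\ref{ex:intro}. For $D=3$ the function $s(A)=\tr[A\,((\rho_1-1)\otimes(\rho_2-1)\otimes1)]$ belongs to $\cM$, and
\[
s(1+A)=(\tr A)^2+\tr[A\,(\rho_1(A)\otimes\rho_2(A)\otimes1)].
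\]
So centring the leaves of a melon does not in general produce that melon as a symbol. A disconnected term of lower degree comes first.
\end{example}

\section{The leading order of null integrals}

\subsection{Single trace integrands}
Let $\sigma$ be the disjoint union of $n$ trees $\tau_1,\dots,\tau_n$ with $P$ pairs in total. Call a permutation $\pi$ of the pairs \emph{connecting} if $\pi,\sigma_1,\dots,\sigma_D$ generate a transitive group. For each colour, $(\sigma_c,\pi)$ defines a closed oriented surface. Its $K_c$ components are the orbits of $\langle\sigma_c,\pi\rangle$, and its total genus $\mathfrak g_c\geq0$ is given by Euler's formula
\begin{equation}\label{eq:euler}
\#\sigma_c+\#\pi+\#(\sigma_c\pi^{-1})-P=2K_c-2\mathfrak g_c .
\end{equation}
Join each cycle of $\pi$ to the $D$ components that contain it. For connecting $\pi$ the resulting graph $\Gamma(\pi)$ is connected, and it has
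\begin{equation}\label{eq:loops}
\ell=(D-1)\#\pi-\textstyle\sum_cK_c+1
\end{equation}
independent cycles. Put $\mathfrak g(\pi)=\ell+\sum_c\mathfrak g_c$. This is the arithmetic genus of a nodal surface, a bookkeeping that we borrow from Collins, Gurau and Lionni \cite{CGL}. An idle colour has $K_c=\#\pi$ and $\mathfrak g_c=0$, so it does not change $\mathfrak g(\pi)$.

\begin{lemma}[Cumulants of centred melons]\label{lem:exact}
For every $N$,
\begin{equation}\label{eq:exact}
N^{2n-2}\,\kappa_n\big(b_{\tau_1}(\Xi),\dots,b_{\tau_n}(\Xi)\big)=\sum_{\pi}N^{-2\mathfrak g(\pi)}\,\eps^{P-2\#\pi},
\end{equation}
where $\pi$ runs over the connecting permutations without fixed points. With $G$ in place of $\Xi$, the same formula holds with the sum restricted to involutions.
\end{lemma}

\begin{proof}
Wick's theorem gives $\E\prod_v\Sigma_{i(v),j(v)}=\sum_\pi\prod_v\delta_{j(v),i(\pi(v))}$. By inclusion--exclusion, replacing $\Sigma$ by $\Sigma-1$ removes the permutations with a fixed point. Passing to the cumulant keeps the connecting ones. The sum over indices then gives
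\[
\kappa_n=\eps^{-P}\sum_\pi N^{\sum_c\#(\sigma_c\pi^{-1})-\sum_c\#\sigma_c}.
\]
By \eqref{eq:euler}, \eqref{eq:loops} and $\sum_c\#\sigma_c=(D-1)P+n$, the exponent of $N$ equals
\[
2-2n-2\mathfrak g(\pi)-(D-2)(P-\#\pi).
\]
This proves \eqref{eq:exact}, since $N^{-(D-2)}=\eps^2$. For $G$, Wick's theorem produces the same terms, but only for those $\pi$ whose cycles all have length two.
\end{proof}

The exponent $P-2\#\pi$ is nonnegative, and vanishes exactly for involutions. An involution can be pictured as follows: take one polygon for each face, with sides labelled by its pairs, and in each colour glue side $v$ to side $\pi(v)$. The limit of \eqref{eq:exact} counts the gluings in which all surfaces are spheres and $\Gamma(\pi)$ is a tree. We call these \emph{trees of planar maps}.

\subsection{Multi-trace integrands}
By \eqref{eq:LS} and \eqref{eq:LSpower}, Lemma~\ref{lem:exact} extends to products of trees. Hence, for all $f_1,\dots,f_n\in\cP$, the limits
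\begin{equation}\label{eq:Pl}
\begin{split}
\Pl_n(f_1,\dots,f_n)&:=\lim_{N\to\infty}N^{2n-2}\kappa_n\big(f_1(\Xi),\dots,f_n(\Xi)\big)\\
&\phantom{:}=\lim_{N\to\infty}N^{2n-2}\kappa_n\big(f_1(G),\dots,f_n(G)\big)
\end{split}
\end{equation}
exist and agree. They are finite sums of products of numbers of trees of planar maps, and they do not depend on $D$.

\begin{theorem}[Rank universality on the kernel]\label{thm:null}
Let $s_i\in\cM$ have order at least $r_i$, and let $S_i(T)=Ns_i(\Sigma)$. Then
\[
\lim_{N\to\infty}N^{n-2}\,\kappa_n\big(\eps^{-r_1}S_1,\dots,\eps^{-r_n}S_n\big)=\Pl_n\big(s_1^{[r_1]},\dots,s_n^{[r_n]}\big),
\]
independently of $D\geq3$. In particular, if $S$ is a null interaction of order $r$ and symbol $f$, then, coefficient by coefficient in $g$,
\[
\lim_{N\to\infty}\frac1{N^2}\log\int\exp\big\{-gN^{1+r(D-2)/2}S(T)\big\}\,\dif\mu_0(T)=\sum_{n\geq1}\frac{(-g)^n}{n!}\Pl_n(f,\dots,f).
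\]
\end{theorem}

\begin{proof}
We have $\eps^{-r_i}s_i(\Sigma)=\sum_{r\geq r_i}\eps^{r-r_i}s_i^{[r]}(\Xi)$, a finite sum. Apply \eqref{eq:Pl} to each term and use $\eps\to0$. The second claim follows by expanding the logarithm in cumulants.
\end{proof}

\begin{example}
In Example~\ref{ex:intro} the order is $4$ and the symbol is $\tr\rho_1^4-\tr\rho_2^4$. A gluing of $n$ such melons defines a connected $4$-regular graph, whose vertices are the melons and whose edges are the transpositions of $\pi$. If $\Gamma(\pi)$ is a tree, an edge between melons of different colours must be a bridge of this graph. A $4$-regular graph has no bridges. So only gluings of one colour contribute, they are planar gluings of squares, and \eqref{eq:intro} follows.
\end{example}

The next lemma shows that the limit in Theorem~\ref{thm:null} is nontrivial whenever the symbol contains a tree. We write $\bar f\in\cP$ for the function that is the complex conjugate of $f$ on Hermitian arguments; thus $\bar b_\sigma=b_{\sigma^{-1}}$.

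\begin{lemma}[Positive variance]\label{lem:variance}
Let $f=\sum_\sigma a_\sigma b_\sigma\in\cP_r$, with $r\geq1$ and pairwise non-isomorphic forests $\sigma$. Then
$\Pl_2(f,\bar f)\geq\sum_{\sigma\text{ a tree}}|a_\sigma|^2\,|\!\Aut\sigma|$.
\end{lemma}

\begin{proof}
The variance of $f(G)$ is at least the squared norm of its component in the $r$-th Wiener chaos. This norm is the sum of those Wick contractions that match every factor of $f$ with a factor of $\bar f$. Two forests $\sigma,\sigma'$ with $n$ and $n'$ components contribute
\[
a_\sigma\overline{a_{\sigma'}}\,N^{-n-n'}\sum_{\beta\in S_r}N^{\sum_c[\#(\beta^{-1}\sigma'_c\beta\sigma_c^{-1})-r]}.
\]
After multiplication by $N^2$, a term survives the limit only if $n=n'=1$ and $\beta$ is an isomorphism from $\sigma$ to $\sigma'$.
\end{proof}

This gives the exact accuracy with which one melon can replace another. For a melon $B$ with tree $\sigma$ and a forest $\tau$, let $n_\tau(B)$ be the number of sets $I$ with $\sigma|I\cong\tau$.

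\begin{corollary}\label{cor:two}
Let $B,B'$ be non-isomorphic connected melons, and let $r$ be the least number of pairs of a tree $\tau$ with $n_\tau(B)\neq n_\tau(B')$. Then $N^{r(D-2)}\Var(B-B')$ converges to a positive number that does not depend on $D$.
\end{corollary}

\begin{proof}
We use a classical counting argument of Whitney. For trees $\tau_1,\dots,\tau_m$, sorting $m$-tuples of subsets by their union gives $n_{\tau_1}\cdots n_{\tau_m}=\sum_\tau c_\tau n_\tau$, with coefficients that do not depend on the melon. Each $\tau$ that occurs has at most as many pairs as $\tau_1\dot\cup\cdots\dot\cup\tau_m$. This disjoint union has a positive coefficient, and all other $\tau$ have fewer than $m$ components. By induction on $m$, we get $n_\tau(B)=n_\tau(B')$ for all forests with fewer than $r$ pairs. By \eqref{eq:shift}, $B-B'$ has order $r$ and its symbol contains a tree. Now apply Theorem~\ref{thm:null} and Lemma~\ref{lem:variance}.
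\end{proof}

\section{Melonic matrices and matrix traces}

\subsection{Every symbol occurs}
Opening an edge of a melon gives a matrix. Let $\cA_1,\dots,\cA_D$ be the smallest unital algebras of $M_N$-valued functions of $A$ such that
\[
\tr_{\hat c}\big[A\,(a_1\otimes\dots\otimes a_D)\big]\in\cA_c\qquad\text{whenever $a_c=1$ and $a_d\in\cA_d$ for $d\neq c$}.
\]
Their elements are the \emph{melonic matrices}. Each use of this rule creates one pair, whose face of colour $d$ continues through the factors of $a_d$. So the trace of a monomial is a tree, and $\tr\cA_c\subset\cM$. Conversely, rooting a tree at a face of colour $1$ writes it as $\tr a$ with $a\in\cA_1$.

For $c\neq d$ we write $\Phi_{cd}(a)=\tr_{\hat c}[A\,a^{(d)}]$, where $a^{(d)}$ acts as $a$ on the $d$-th factor and as the identity on the others. The linear map $\Phi_{cd}$ sends $\cA_d$ to $\cA_c$.

The obstacle in Example~\ref{ex:disconnected} is that $\cM$ is not closed under products. We now show that it is closed up to terms of arbitrarily high order. The reason is that a long chain of dipoles transmits almost nothing but a scalar.

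\begin{lemma}[Connected melons approximate products]\label{lem:dense}
For each $F\in\cP$ and $m\geq1$ there is $s\in\cM$ such that $s^{[r]}=F^{[r]}$ for all $r<m$. A colour $c\geq3$ that is idle in $F$ is idle in $s$, and the construction does not depend on $D$.
\end{lemma}

\begin{proof}
Write $\equiv$ for equality up to $O(\|A-1\|^m)$ as $A\to1$, at each fixed $N$. If $a\in\cA_1$ equals $1$ at $A=1$, then $a^-:=\sum_{j<m}(1-a)^j$ lies in $\cA_1$ and $a^-\equiv a^{-1}$.

Let $\Phi=\Phi_{12}\Phi_{21}$. It is symmetric for the bilinear form $\tr(aa')$ on $M_N$, because $\tr(a\,\Phi_{12}(a'))=\tr(\Phi_{21}(a)\,a')$. At $A=1$ it is the rank-one projection $a\mapsto\tr(a)1$. So for $A$ near $1$ it has a simple eigenvalue $\lambda$ near $1$, whose spectral projection $\Pi$ is symmetric and analytic in $A$. The remainder $\Phi-\lambda\Pi$ vanishes at $A=1$, and hence $\Phi^m\equiv\lambda^m\Pi$. Put $v=\Pi(1)$ and $\theta=\lambda^m/\tr v^2$; both equal $1$ at $A=1$. Then
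\[
\Phi^m(a)\equiv\theta\,\tr(va)\,v .
\]
Define the following elements of $\cA_1$, for $a\in\cA_1$:
\[
h=\Phi^m(1),\qquad Q(a)=h^-\,\Phi^m(h^-a),\qquad\Theta(a)=Q(1)^-\,Q(a).
\]
Since $h\equiv\theta\tr(v)\,v$, the factors $v$ cancel and $Q(a)\equiv\theta^{-1}(\tr v)^{-2}\tr(a)1$. Therefore $\Theta(a)\equiv\tr(a)1$.

A forest is a product $\tr a_1\cdots\tr a_n$ with $a_i\in\cA_1$, and this is $\equiv\tr[\Theta(a_1)\cdots\Theta(a_n)]\in\cM$. Extend by linearity. The definition of $\Theta$ uses only the colours $1$ and $2$, and involves neither $N$ nor $D$.
\end{proof}

\begin{theorem}[Symbols of null interactions]\label{thm:symbols}
A nonzero $f\in\cP_r$ is the symbol of a null element of $\cM$ if and only if $f(1)=0$, that is, if and only if its coefficients sum to zero.
\end{theorem}

\begin{proof}
If $s$ is null, then $0=s((1+x)1)=\sum_jx^js^{[j]}(1)$, so the condition is necessary. Conversely, $F(A)=f(A-1)$ belongs to $\cP$ by \eqref{eq:shift}. Lemma~\ref{lem:dense} with $m=r+1$ gives $s\in\cM$ with order $r$ and symbol $f$. As $f(1)=0$, the polynomial $q(x)=s(x1)$ is divisible by $(x-1)^{r+1}$. So $\tr q(\rho_1)\in\cM$ has no terms of order $\leq r$, and $s-\tr q(\rho_1)$ is null with symbol $f$.
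\end{proof}

\subsection{Independent matrices from a single tensor}
We shall extract independent GUE matrices from $G$ by Gaussian conditioning, in the manner familiar from \cite{Bolthausen}. Their normalisation involves inverse square roots of traces, which are not polynomials. It is not enough to replace these traces by their limits, because their fluctuations contribute to the cumulants at leading order. The following lemma shows that it is enough to cancel the fluctuations to first order.

Call a finite family $x$ of real random variables, depending on $N$, \emph{planar} if $\E x=\bar x+O(1/N)$ for some constant $\bar x$, and if its joint cumulants of each order $j\geq 2$ are $O(N^{2-2j})$. The real and imaginary parts of normalised traces of words in independent GUE matrices form planar families, by the genus expansion. By \eqref{eq:LS}, the same holds for words in their traceless parts.

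\begin{lemma}[Decoupling]\label{lem:decouple}
Let $x$ and $y$ be independent planar families with $\bar y=0$. Let $F_1,\dots,F_n$ be polynomials in $x$ whose coefficients are polynomially bounded functions of $y$, smooth near $0$ and with vanishing gradient at $0$. Then
\[
\kappa_n\big(F_1(x,y),\dots,F_n(x,y)\big)=\kappa_n\big(F_1(x,0),\dots,F_n(x,0)\big)+o(N^{2-2n}).
\]
\end{lemma}

\begin{proof}
All moments of $x$ and of $Ny$ are bounded. Replacing the coefficients by their Taylor polynomials of degree $2n-2$ therefore changes each $F_i$ by $O(N^{1-2n})$ in $L^n$, and changes the cumulant by $O(N^{1-2n})$. By multilinearity, it remains to bound the cumulant of $n$ monomials, at least one of which contains $y$, and none of which has degree exactly one in $y$.

Apply \eqref{eq:LS}. By independence, no block mixes $x$ and $y$. By \eqref{eq:LSpower}, the partitions whose graph has a cycle contribute $O(N^{-2n})$. If the graph is a tree, the edges that come from factors $y$ form a nonempty forest. No monomial is a leaf of this forest, so some block is. That block is a single factor $y$, and its mean supplies an additional factor $O(1/N)$.
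\end{proof}

\begin{proposition}\label{prop:words}
Let $H=(H_1,\dots,H_k)$ be independent GUE matrices. For each nonempty word $w$ in $k$ letters there is $f_w\in\cP$, vanishing on scalars and with all colours $c\geq3$ idle, such that for all words $w_1,\dots,w_n$,
\[
\Pl_n(f_{w_1},\dots,f_{w_n})=\lim_{N\to\infty}N^{2n-2}\kappa_n\big(\tr w_1(H),\dots,\tr w_n(H)\big).
\]
\end{proposition}

\begin{proof}
Let $U_0,\dots,U_{2k}$ be the first orthonormal polynomials of the semicircle law. For $0\leq i,j\leq2k$, define the following functions of $A$:
\begin{align*}
Y_i&=\Phi_{12}(U_i(\rho_2))-\tr\big[\Phi_{12}(U_i(\rho_2))\big]\,1, &
C_{ij}&=\tr\big[U_i(\rho_2)U_j(\rho_2)\big],\\
\widehat Z_i&=\tfrac12\textstyle\sum_j(3\delta_{ij}-C_{ij})\,Y_j .
\end{align*}
For $1\leq i\leq k$ put
\begin{equation}\label{eq:Hhat}
\widehat H_i=\widehat Z_i+\tfrac12\big(3-\tr\widehat Z_0^2\big)\,\tr\big(\widehat Z_0\widehat Z_{k+i}\big)\,1 .
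\end{equation}
These are combinations of elements of $\cA_1$ with coefficients in $\cP$. So $f_w:=\tr w(\widehat H)$ lies in $\cP$, and it uses only the colours $1$ and $2$. It vanishes on scalars because all $Y_i$ do. By \eqref{eq:Pl} we may compute $\Pl_n$ at $A=G$.

By \eqref{eq:covG}, $X=\rho_2(G)$ is a GUE matrix. For Hermitian $a,b\in M_N$ we have $\tr(a\,\Phi_{12}(b))=\tr(G\,a^{(1)}b^{(2)})$. If $\tr a=0$, this Gaussian variable is uncorrelated with all entries of $X$. So the family of all such variables is independent of $X$. Given $X$, the matrices $Y_i$ are therefore traceless, centred and jointly Gaussian, with
\[
\E\big[\tr(aY_i)\tr(a'Y_j)\,\big|\,X\big]=N^{-2}\tr(aa')\,C_{ij}\qquad(\tr a=\tr a'=0).
\]
For $N>2k$ the matrix $C$ is almost surely invertible. Then $Z_i=\sum_j(C^{-1/2})_{ij}Y_j$ are distributed as the traceless parts of $2k+1$ independent GUE matrices, and they are independent of $X$. In vector notation,
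\[
\widehat Z=\varphi(C)\,Z,\qquad\varphi(t)=\tfrac12(3-t)\sqrt t,\qquad\varphi(1)=1,\quad\varphi'(1)=0 .
\]
Apply Lemma~\ref{lem:decouple} with $y=C-1$, and with $x$ the traces of words in $Z$. It shows that we may replace $\widehat Z$ by $Z$ in \eqref{eq:Hhat}.

Now let $z=\tr Z_0^2$ and $\eta_i=z^{-1/2}\tr(Z_0Z_{k+i})$. Given $Z_0,\dots,Z_k$, the $\eta_i$ are independent centred Gaussians of variance $N^{-2}$. So $z$, $Z_1,\dots,Z_k$, $\eta_1,\dots,\eta_k$ are independent, and \eqref{eq:Hhat} has become $Z_i+\varphi(z)\eta_i1$. A second use of Lemma~\ref{lem:decouple}, with $y=z-1$, replaces this by $Z_i+\eta_i1$. These are $k$ independent GUE matrices.
\end{proof}

\begin{theorem}[Matrix traces are null interactions]\label{thm:main}
For each nonempty word $w$ in $k$ letters there is a finite sum
\[
\mel_w(T)=\sum_ig_{w,i}\big(N^{(D-2)/2}\big)\,B_{w,i}(T)
\]
with the following properties.
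\begin{enumerate}
\item The $B_{w,i}$ are connected melons built from dipoles of colours $1$ and $2$, and the $g_{w,i}$ are polynomials. Neither depends on $N$ or on $D$.
\item For every $N$, the interaction $\mel_w$ is null.
\item For every $D\geq3$, every $n\geq1$ and all nonempty words $w_1,\dots,w_n$,
\[
\lim_{N\to\infty}N^{n-2}\kappa_n(\mel_{w_1},\dots,\mel_{w_n})=\lim_{N\to\infty}N^{n-2}\kappa_n\big(\Tr w_1(H),\dots,\Tr w_n(H)\big),
\]
where $H_1,\dots,H_k$ are independent GUE matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Split $f_w$ into its nonzero homogeneous parts $f_{w,r}\in\cP_r$. As $f_w$ vanishes on scalars, $f_{w,r}(1)=0$. Theorem~\ref{thm:symbols} gives a null $s_{w,r}\in\cM$ with symbol $f_{w,r}$, and by its proof only the colours $1$ and $2$ are used. Put $\mel_w=N\sum_r\eps^{-r}s_{w,r}(\Sigma)$. Then (1) and (2) hold. By Theorem~\ref{thm:null} and multilinearity, the left side of (3) is $\Pl_n(f_{w_1},\dots,f_{w_n})$. Proposition~\ref{prop:words} completes the proof.
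\end{proof}

\section{Interacting theories}

\subsection{Formal models and applications}
Let $w_1,\dots,w_m$ be nonempty words and let $g_1,\dots,g_m$ be formal variables. Let $\mathcal Z_{\mathbf g}$ and $\E_{\mathbf g}$ be the total mass and the normalised expectation of $\exp\{-N\sum_ig_i\mel_{w_i}\}\,\dif\mu_0$. Let $\mathcal Z^{\rm mat}_{\mathbf g}$ and $\E^{\rm mat}_{\mathbf g}$ be those of the GUE measure with the weight $\exp\{-N\sum_ig_i\Tr w_i(H)\}$.

\begin{corollary}\label{cor:formal}
For every $D\geq3$, every nonempty word $w$ and every connected melon $B$, the following hold coefficient by coefficient in $\mathbf g$ as $N\to\infty$:
\begin{gather*}
\lim\frac{\log \mathcal Z_{\mathbf g}}{N^2}=\lim\frac{\log \mathcal Z_{\mathbf g}^{\rm mat}}{N^2},\qquad
\lim\frac{\E_{\mathbf g}[\mel_w]}N=\lim\frac{\E^{\rm mat}_{\mathbf g}[\Tr w(H)]}N,\\
\lim\frac{\E_{\mathbf g}[B]}N=1 .
\end{gather*}
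\end{corollary}

\begin{proof}
The coefficients in the first two identities are multiples of the rescaled cumulants in Theorem~\ref{thm:main}. For the third, $B-N$ has order one. By Theorem~\ref{thm:null}, every coefficient of $N^{-1}\E_{\mathbf g}[B-N]$ is $O(\eps)$.
\end{proof}

So each melon by itself keeps its Gaussian value, in agreement with $t_p=0$, while the differences between melons carry a whole matrix model. The word $H_1^4$ gives the generating function of planar quadrangulations, with its singularity $(g-g_c)^{5/2}$ \cite{BIPZ}. With two letters one obtains the $ABAB$ model \cite{KZ}. In \cite[Sec.~6.2]{PS}, the sensitivity of two-matrix models to the difference between $ABAB$ and $ABBA$ is contrasted with melonic universality. Corollary~\ref{cor:formal} shows that this sensitivity is also present among melons, at a finer scale in $N$.

\subsection{Convergent models}
We now leave perturbation theory. The idea is to force $k$ eigenvalues of $\rho_2$ out of the bulk, and to use the corresponding slices of $T$ as matrices. These slices are orthogonal, and we first show that this constraint is harmless. In this section $c$ and $C$ denote positive constants that do not depend on $N$, and $\|\cdot\|$ is the operator norm.

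Let $M=N^{D-2}\geq N$, and give $\C^{N\times M}$ the scalar product $\Tr(e^*e')$. If $e$ is uniform on the unit sphere, the law $\varpi$ of $W=Nee^*$ is a Wishart law with fixed trace. Its density on $\{W>0,\ \tr W=1\}$ is proportional to $(\det W)^{M-N}$.

\begin{lemma}[Orthogonal slices]\label{lem:frame}
Fix $k$ and a positive sequence $\delta_N\to0$. Let $e_1,\dots,e_k$ be a uniformly distributed orthonormal frame in $\C^{N\times M}$, and let $W_j=Ne_je_j^*$. On the set $\max_j\|W_j-1\|<\delta_N$, the law of $(W_1,\dots,W_k)$ has density $1+o(1)$ with respect to $\varpi^{\otimes k}$, uniformly.
\end{lemma}

\begin{proof}
Fix $e_1,\dots,e_m$, where $1\leq m<k$ and $\|W_i\|\leq2$ for $i\leq m$. It suffices to show that the conditional law of $W_{m+1}$ has density $1+o(1)$ with respect to $\varpi$ on $\{\|W-1\|<\delta_N\}$, uniformly.

Let $e$ be uniform on the sphere, $W=Nee^*$, and $z_i=\sqrt{NM}\,\Tr(e_i^*e)$ for $i\leq m$. The law of $e_{m+1}$ is the weak limit, as $t\to0$, of the law of $e$ given $|z|\leq t$. The density of $z$ at $0$ is $\prod_{i\leq m}\frac{NM-i}{\pi NM}$, which tends to $\pi^{-m}$. By Bayes' formula and dominated convergence, it suffices to prove the following: given $W$ with $\|W-1\|<\delta_N$, the vector $z$ has a continuous and uniformly bounded density, whose value at $0$ tends uniformly to $\pi^{-m}$. This is a local form of the central limit theorem for linear functions of a Haar unitary \cite{DDN}.

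Given $W$, we have $e=N^{-1/2}W^{1/2}U$, where $U$ consists of the first $N$ rows of a Haar unitary of size $M$. For $\zeta\in\C^m$,
\[
\re\sum_i\bar\zeta_iz_i=\sqrt{M/N}\,\re\Tr(E^*U),\qquad E=\sqrt N\,W^{1/2}\sum_i\zeta_ie_i .
\]
The singular values $s_1,\dots,s_N$ of $E$ satisfy
\begin{equation}\label{eq:sing}
s_a\leq C|\zeta|,\qquad\frac1N\sum_as_a^2=(1+O(\delta_N))\,|\zeta|^2 .
\end{equation}
By the invariance of $U$ we may take $E$ diagonal, and multiply the rows of $U$ by independent uniform phases. So the conditional characteristic function of $z$ is
\[
\phi(\zeta)=\E\prod_{a=1}^NJ_0\big(s_a\xi_a/\sqrt N\big),\qquad\xi_a=\sqrt M\,|U_{aa}|,
\]
where $J_0$ is the Bessel function. We have $\E\xi_a^2=1$, $\E\xi_a^4\leq2$, and $\E\xi_a^2\xi_b^2=M^2/(M^2-1)$ for $a\neq b$. Hence $N^{-1}\sum_as_a^2\xi_a^2\to|\zeta|^2$ and $N^{-2}\sum_as_a^4\xi_a^4\to0$ in probability. As $J_0(x)=1-x^2/4+O(x^4)$, it follows that $\phi(\zeta)\to\ee^{-|\zeta|^2/4}$.

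For an integrable bound we use $|J_0(x)|\leq(1+cx^2)^{-1/4}$. This follows from the expansion at $0$, from $|J_0(x)|<1$ for $x\neq0$, and from $J_0(x)=O(x^{-1/2})$. By \eqref{eq:sing}, at least $cN$ of the $s_a$ are $\geq|\zeta|/2$. Among their indices choose $L=4m+1$ disjoint sets, each of size at least $cN$ for a smaller $c$. For each such set $I$, convexity gives
\[
\prod_{a\in I}\big|J_0(s_a\xi_a/\sqrt N)\big|\leq\Big(\frac{c|\zeta|^2}{|I|}\sum_{a\in I}\xi_a^2\Big)^{-1/4}\leq\frac{C|\zeta|^{-1/2}}{|I|}\sum_{a\in I}\xi_a^{-1/2}.
\]
Since the $\xi_a$ are exchangeable, $|\phi(\zeta)|\leq C|\zeta|^{-L/2}\,\E(\xi_1\cdots\xi_L)^{-1/2}$. The $L\times L$ corner $X$ of $\sqrt M\,U$ has density proportional to $\det(1-XX^*/M)^{M-2L}$ on $\|X\|^2<M$ \cite{Collins}. For large $M$ this density is at most $C\ee^{-\Tr XX^*/2}$, so the last expectation is bounded.

As $L/2>2m$, the bound $|\phi|\leq\min(1,C|\zeta|^{-L/2})$ is integrable on $\C^m$. Fourier inversion and dominated convergence give the claim along every sequence of admissible $(e_1,\dots,e_m,W)$, and therefore uniformly.
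\end{proof}

Call a noncommutative polynomial $V$ in $k$ variables \emph{confining} if, for all $N$ and all Hermitian $H_1,\dots,H_k$, the number $\tr V(H)$ is real and at least $c\sum_j\tr H_j^2-C$. Let $\nu_N$ be the probability measure proportional to $\ee^{-N\Tr V(H)}\,\dif H$.

\begin{theorem}[Convergent melonic models]\label{thm:convergent}
Let $D\geq3$, let $V$ be confining, and let $K>0$. There are a finite combination $S$ of connected melons and Hermitian melonic matrices $Y_1,\dots,Y_k$, all with coefficients polynomial in $N$, with the following properties. For each $N$, the function $S$ is real and bounded below. A tensor $T$ with law proportional to $\ee^{-S}\dif\mu_0$ and matrices $H\sim\nu_N$ can be coupled so that
\[
\mathbb P\big(\max_j\|Y_j(T)-H_j\|>N^{-K}\big)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Write $|H|^2=\sum_j\Tr H_j^2$. After adding a constant to $V$, we have $\Tr V(H)\geq c|H|^2$. Below, $N$ is large.

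\smallskip\noindent\textbf{The model.}
Take the singular value decomposition $T=\sum_{a=1}^N\sqrt{\lambda_a}\,f_a\otimes e_a$ with respect to colour $2$. Here $e_a\in\C^{N\times M}$, with colour $1$ as its row index. Under $\mu_0$ the orthonormal frame $(e_a)$ is uniform and independent of the eigenvalues $\lambda_a$ of $\rho_2$. These have density proportional to
\begin{equation}\label{eq:laguerre}
\prod_{a<b}(\lambda_a-\lambda_b)^2\prod_a\omega(\lambda_a),\qquad\omega(\lambda)=\lambda^{NM-N}\ee^{-NM(\lambda-1)}.
\end{equation}
Call $1,2,\dots,k+1$ the \emph{wells}, and put $\psi(x)=\prod_{i=1}^{k+1}(x-i)$ and $\alpha=2D+4$. Let $q\geq2$ be an integer, to be chosen below. For $1\leq j\leq k$ choose a real polynomial $\chi_j$ with $\chi_j(0)=0$ and $\chi_j(j+1)=\chi_j'(j+1)=1$, which vanishes to order $q$ at the other wells. Define
\[
Y_j=N^\alpha\Big(N\sum_a\chi_j(\lambda_a)\,e_ae_a^*-1\Big),\qquad S=N\Tr V(Y)+N^{D+3}\Tr\psi(\rho_2)^2 .
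\]
The sum over $a$ equals $\Phi_{12}(\chi_j(\rho_2)/\rho_2)$ at $A=\Sigma$, and $\chi_j(x)/x$ is a polynomial. So $Y_j$ is a melonic matrix. Up to an irrelevant constant, $S$ is a combination of connected melons with coefficients polynomial in $N$. Both terms of $S$ are nonnegative.

Let $\Lambda$ be the event that every $\lambda_a$ is within $1/N$ of a well, with exactly one of them near each of $2,\dots,k+1$. On $\Lambda$, label the eigenvalues so that $\lambda_j$ is near $j+1$, and put
\[
\widetilde Y_j=N^\alpha\big(\chi_j(\lambda_j)W_j-1\big),\qquad W_j=Ne_je_j^*,\qquad\Omega=\Lambda\cap\{|\widetilde Y|\leq N^D\}.
\]
On $\Lambda$ we have $|Y-\widetilde Y|\leq CN^{\alpha+2-q}$. Fix $q$ so large that on $\Lambda$ this is at most $N^{-K}$, and that uniformly on $\Omega$,
\begin{equation}\label{eq:close}
N\Tr V(Y)=N\Tr V(\widetilde Y)+o(1).
\end{equation}

\smallskip\noindent\textbf{The reference density is flat.}
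Let $\mu_1$ be the restriction to $\Lambda$ of the measure $\exp\{-N^{D+3}\Tr\psi(\rho_2)^2\}\,\dif\mu_0$. This changes only the law of the eigenvalues. We claim that the image of $\mu_1$ under $\widetilde Y$ has, on the ball $|y|\leq N^D$, a Lebesgue density that is constant up to a uniform factor $1+o(1)$.

Since $\tr W_j=1$, the matrix $\widetilde Y_j$ determines $\lambda_j$ and $W_j$. On the ball, both $|\lambda_j-j-1|$ and $\|W_j-1\|$ are $O(N^{-D-4})$. The density is a product of three factors.
\begin{itemize}
\item The logarithm of the eigenvalue density of $\mu_1$ has derivatives $O(N^{D+3})$ in $\lambda_1,\dots,\lambda_k$, uniformly in the other eigenvalues. So it varies by $o(1)$.
\item The density of $(W_1,\dots,W_k)$ is constant up to $1+o(1)$, by Lemma~\ref{lem:frame} and because $(\det W_j)^{M-N}=1+o(1)$.
\item The Jacobian of $(\lambda_j,W_j)\mapsto\widetilde Y_j$ is a constant times $\chi_j'(\lambda_j)\chi_j(\lambda_j)^{N^2-1}=1+o(1)$.
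\end{itemize}
This proves the claim. Together with \eqref{eq:close}, it shows the following. In the interacting model, the law of $\widetilde Y$ given $\Omega$ has density $1+o(1)$ with respect to $\nu_N$ conditioned on $|H|\leq N^D$.

\smallskip\noindent\textbf{A lower bound on the partition function.}
We show that $\int\ee^{-S}\dif\mu_0\geq\ee^{-N^D}$. We have $\omega(\lambda)\leq\ee^{-N(\lambda-1)}$ and $|\lambda_a-\lambda_b|\leq(1+\lambda_a)(1+\lambda_b)$. So the integral of \eqref{eq:laguerre} is at most $\ee^{CN^2}$.

Require $|\lambda_j-j-1|\leq N^{-\alpha-1}$ for $j\leq k$. Place the other eigenvalues in $N-k$ intervals of length $N^{-\alpha-2}$, separated by gaps of the same length, within $N^{-\alpha}$ of $1$. By \eqref{eq:laguerre}, this event has probability at least $\exp\{-C(NM+N^2\log N)\}$.

Require also $\|W_j-1\|<t:=N^{-\alpha-1}$ for $j\leq k$. The density of $\varpi$ is supported in $\|W-1\|\leq N$, and on $\|W-1\|<t$ it is at least half its maximum. So this set has $\varpi$-measure at least $\frac12(t/N)^{N^2}$. By Lemma~\ref{lem:frame}, the second event has probability at least $\ee^{-CN^2\log N}$.

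The two events are independent. On their intersection $|Y|\leq1$ and $S\leq CN^2$. Since $NM+N^2\log N=o(N^D)$, the bound follows.

\smallskip\noindent\textbf{Conclusion.}
By this bound, the event $S>2N^D$ has probability at most $\ee^{-N^D}$ in the interacting model. Suppose that $S\leq2N^D$. Then $\psi(\lambda_a)^2\leq2N^{-3}$, so each $\lambda_a$ is within $1/N$ of a well. Also $|Y|\leq N^D/2$. If $n_j$ eigenvalues lie near $j+1$, then
\[
1+N^{-\alpha}\tr Y_j=\sum_a\chi_j(\lambda_a)=n_j\big(1+O(1/N)\big)+O(N^{1-q}),
\]
and therefore $n_j=1$. So $\Omega$ occurs, and its probability tends to one.

Finally, $\nu_N(|H|>N^D)\to0$. Indeed, the integral of $\ee^{-N\Tr V}$ over $|H|\leq1$ is at least $\ee^{-CN^2\log N}$, while that of $\ee^{-cN|H|^2}$ over $|H|>N^D$ is at most $\ee^{-N^{2D}}$. Hence the law of $\widetilde Y$, set to zero outside $\Lambda$, approaches $\nu_N$ in total variation. Couple them so that $\widetilde Y=H$ with probability $1-o(1)$, and recall that $|Y-\widetilde Y|\leq N^{-K}$ on $\Lambda$.
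\end{proof}

Theorem~\ref{thm:convergent} assumes neither convexity nor small couplings. For instance, it applies to the two-matrix potentials
\[
\tfrac12(A^2+B^2)+\tfrac14\big[h(A^4+B^4)+2qg\,ABAB+2(1-q)g\,ABBA\big]
\]
for all $0\leq q\leq1$ and $h\geq|g|$, because $|\Tr ABAB|\leq\Tr ABBA\leq\frac12\Tr(A^4+B^4)$.

\section{Conclusions}

\subsection{Summary of the results}
The two aspects of the universality of \cite{PS} behave differently on its kernel.
\begin{itemize}
\item \emph{Independence of the rank persists.} The rank determines the power of $N$ by which a null interaction is rescaled, but not the limits of the rescaled cumulants (Thm.~\ref{thm:null}).
\item \emph{Independence of the graph does not.} Any two non-isomorphic connected melons are told apart at an order fixed by their subtrees (Cor.~\ref{cor:two}). Rescaled null combinations of connected melons reproduce the planar cumulants of all multi-matrix traces (Thm.~\ref{thm:main}).
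\end{itemize}
In addition, convergent melonic models with couplings polynomial in $N$ contain all confining multi-matrix models (Thm.~\ref{thm:convergent}). So the simplicity of melonic models is due to the graphs together with the usual scaling of their couplings, and not to the graphs alone.

\subsection{Outlook}
Corollary~\ref{cor:formal} is a statement about formal series, and the convergent models of Theorem~\ref{thm:convergent} are not null. We have not shown that one model can have both properties. Theorem~\ref{thm:main} concerns genus zero only. To match higher genera one would also have to cancel the positive powers of $\eps$ in \eqref{eq:exact}. Finally, the melons produced by Lemma~\ref{lem:dense} are large, and we do not know the least degree of a null interaction that realises the $ABAB$ model.

\end{document}
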